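# Weak linear bilevel programming problems over an infinite horizon: characterization of the reaction maps via a penalty method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weak linear bilevel programs whose follower solves a stationary discounted linear program over an infinite horizon. The leader's set is a polytope, the variables are bounded, and every feasible history can be continued. Using an exact penalty, we determine which maps can be the follower's first-period reaction when additional state variables are allowed. They are exactly the maps with nonempty convex values and compact graph; for rational data, exactly those whose graph is also effectively compact. It follows that the leader's worst-case objective can be any bounded upper semicontinuous function. For rational data, the existence of a solution is $\Sigma^1_1$-complete, even with one leader variable. Without the continuation assumption, the coordinate sections of the sets of feasible initial states of bounded rational stationary linear systems are exactly the effectively compact convex sets.

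*Keywords:* Bilevel programming; Infinite-horizon linear programming; Duality; Penalty methods; Inverse optimality

## 1. Introduction

The subject of this paper is the infinite-horizon weak linear bilevel programming problem

$$(S):\quad \operatorname*{Min}_{x\in X}\ \sup_{y\in\mathcal M(x)} F(x,y)=c^Tx+\sum_{t\ge0}\delta^t d_1^Ty_t,$$

in which $\mathcal M(x)$ denotes the solution set of the follower's problem

$$\mathcal P(x):\quad \operatorname{Min}\ f(y)=\sum_{t\ge0}\delta^t d_2^Ty_t\quad\text{subject to}\quad Ax+By_0\le b,\quad (y_t,y_{t+1})\in R\ \ (t\ge0).$$

Here $X\subset\mathbb R^n$, $y_t\in\mathbb R^p$, $0<\delta<1$, and $R\subset\mathbb R^p\times\mathbb R^p$ is a polytope (a bounded polyhedron). A sequence with $(y_t,y_{t+1})\in R$ for all $t$ is a *path* of $R$. We write $Y_0(x)=\{y_0\mid Ax+By_0\le b\}$. The feasible set of $\mathcal P(x)$ is $Y(x)$, and its optimal value is $\varphi(x)$. The *marginal function* and, for $m\le p$, the *reaction map* are

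$$v(x)=\sup_{y\in\mathcal M(x)}F(x,y),\qquad \Gamma(x)=\{(y_{0,1},\dots,y_{0,m})\mid y\in\mathcal M(x)\}.$$

The leader thus fixes the resources of the first period. The follower then plans for all periods under the same linear constraints, and the leader guards against the worst optimal plan. When $X$ is a polytope, the problem is described by finitely many numbers. We call it *rational* if they are all rational.

If $R$ forces $y_t=0$ for $t\ge1$, then $(S)$ is the problem of Aboussoror and Mansouri [1]. Following [2], they penalize the follower's duality gap. They conclude that the penalty is exact and that a solution exists, provided that $X$ is a polytope and the follower's feasible sets are nonempty and uniformly bounded. For nonlinear data, solutions often fail to exist; see [3,4]. This raises the question of what linearity itself implies for the follower's reaction and for existence. We answer it for $(S)$ when the hypotheses of [1] are imposed in every period: $X$ is a polytope, the variables are bounded, and every feasible history can be continued.

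Call $\Gamma:X\rightrightarrows\mathbb R^m$ a *Kakutani map* if it has nonempty convex values and compact graph. Call a set *effectively compact* if it is the intersection of a computable sequence of finite unions of rational polytopes. Under the above hypotheses, with $X$ and $\delta$ rational and the number $p$ of state variables left free, we prove the following.

- The reaction maps are exactly the Kakutani maps. Those of rational problems are exactly the Kakutani maps with effectively compact graph (Theorems 3.1 and 3.2). For given $X$, $m$ and $\delta$, one rational program with a single parameter in its right-hand side produces all those with values in $[0,1]^m$.
- The marginal functions are exactly the bounded upper semicontinuous functions. Those of rational problems are exactly the bounded upper semicomputable functions (Theorem 3.3).
- The existence of a solution to a rational problem is $\Sigma^1_1$-complete. This remains so with $X=[0,1]$, fixed matrices, and optimal value known to be zero (Theorem 4.1). Hence no algorithm decides it, and no arithmetical condition on the data is both necessary and sufficient for it.

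When histories need not be continuable, we also show that the coordinate sections of the sets of feasible initial states of rational polytopes $R$ are exactly the effectively compact convex sets (Theorem 5.1).

Several inverse theorems precede ours. Komiya [5] realizes Kakutani maps as maximizer sets of quasiconcave functions. Baes, Diehl and Necoara [6] realize continuous maps by jointly convex programs. Boldrin and Montrucchio [7] realize $C^2$ maps as optimal policies of concave dynamic programs with a small discount factor. Bolte, Le, Pauwels and Vaiter [8] realize semicontinuous functions as value functions of smooth bilevel programs. In these results the target is built into a nonlinear function. For linear programs, Hempel, Goulart and Lygeros [9] obtain the continuous piecewise affine maps, with a program that grows with the target. Stationary linear constraints have also been studied as program loops [10,11], where the main question is whether an infinite path exists at all.

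Our proofs use three known devices. Decreasing weights force a linear program to follow a finite piecewise linear recursion [12,13]. Piecewise linear recurrences can simulate a computer [14,15]. Linear programming duality extends to discounted infinite-horizon problems [16]. The first device must here be made uniform in the horizon, and its cost must not disturb the follower's choice. We combine it with a description of every Kakutani map by inequalities of the form $\mu(a)\le\|\ell(x)\|_\infty$, with $\mu$ and $\ell$ affine.

Section 2 contains the penalty and duality lemmas. Section 3 gives the preliminary results and the characterizations. Section 4 treats the existence problem, and Section 5 the sets of feasible initial states.

## 2. The penalty method and the duality gap

Let $Z=\{y\mid (y,y')\in R\text{ for some }y'\}$. The hypotheses described in the introduction are the following.

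$(H_1)$ For every $x\in X$ we have $\emptyset\ne Y_0(x)\subset Z$. Moreover, $y'\in Z$ whenever $(y,y')\in R$.

$(H_2)$ $X$ is a nonempty polytope.

For rational data, both can be checked by an algorithm. We write $\mathbf 1$ for a vector of ones, $u_+$ for the componentwise positive part of $u$, and $|W|$ for the sum of the absolute values of the entries of a matrix $W$.

Fix rational matrices $W\in\mathbb Q^{N\times N}$ and $C\in\mathbb Q^{(n+1)\times N}$. For $u_0\in[0,1]^N$, consider the recurrence

$$\bar u_{t+1}=(W\bar u_t)_+,\qquad \bar s_{t+1}=\bar s_t+C\bar u_t,\qquad \bar u_0=u_0,\quad \bar s_0=0.\tag{2.1}$$

We shall relax its nonlinear equation to two linear inequalities and penalize the relaxed variables. For $s=(s^0,\dots,s^n)$, put

$$h(s)=\max\{0,s^0,|s^1|,\dots,|s^n|\},\qquad \rho=\frac1{4(1+|W|+|C|)},$$

$$Z_0=\{(u,s,\eta)\in[0,1]^N\times[-1,1]^{n+1}\times[0,1]\mid \eta\ge h(s)\}.$$

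Let $R_0$ be the rational polytope of pairs $((u,s,\eta),(u',s',\eta'))\in Z_0\times Z_0$ such that

$$u'\ge\rho Wu,\qquad s'=\rho(s+Cu).$$

Every point of $Z_0$ has a successor, namely $u'=(\rho Wu)_+$, $s'=\rho(s+Cu)$, $\eta'=h(s')$. By positive homogeneity, iterating this choice from $(u_0,0,0)$ gives the path

$$u_t^*=\rho^t\bar u_t,\qquad s_t^*=\rho^t\bar s_t,\qquad \eta_t^*=\rho^th(\bar s_t).\tag{2.2}$$

The next lemma shows that the penalty $\mathbf 1^Tu_t$ is exact in all periods at once.

**Lemma 2.1.** *Let $(u_t,s_t,\eta_t)$ be a path of $R_0$ starting at $(u_0,0,0)$, and let $\Delta=\sum_{t\ge0}\delta^t\|u_t-u_t^*\|_1$. Then*

$$\sum_{t\ge0}\delta^t\mathbf 1^T(u_t-u_t^*)\ge\frac\Delta2,\qquad \sum_{t\ge0}\delta^t(\eta_t-\eta_t^*)\ge-\frac\Delta3.\tag{2.3}$$

*Consequently, (2.2) is the unique minimizer of $\sum_t\delta^t(\mathbf 1^Tu_t+\eta_t)$ among these paths, and the minimum is*

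$$\sum_{t\ge0}(\delta\rho)^t\big(\mathbf 1^T\bar u_t+h(\bar s_t)\big).\tag{2.4}$$

**Proof.** Put $\Delta_t=\|u_t-u_t^*\|_1$, so that $\Delta_0=0$. Write $u_{t+1}-u_{t+1}^*=\sigma+\zeta$, where

$$\sigma=u_{t+1}-(\rho Wu_t)_+\ge0,\qquad \zeta=(\rho Wu_t)_+-(\rho Wu_t^*)_+ .$$

Since $\|\zeta\|_1\le\Delta_t/4$, we have

$$\mathbf 1^T(u_{t+1}-u_{t+1}^*)\ge\|\sigma\|_1-\|\zeta\|_1\ge\Delta_{t+1}-2\|\zeta\|_1\ge\Delta_{t+1}-\tfrac12\Delta_t.$$

Multiplying by $\delta^{t+1}$ and summing gives the first inequality.

Next put $r_t=\|s_t-s_t^*\|_\infty$. Then $r_0=0$ and $r_{t+1}\le(r_t+\Delta_t)/4$, whence $\sum_t\delta^tr_t\le\Delta/3$. Since $\eta_t-\eta_t^*\ge h(s_t)-h(s_t^*)\ge-r_t$, the second inequality follows.

The cost of the path therefore exceeds that of (2.2) by at least $\Delta/6$. If $\Delta=0$, then $u=u^*$, $s=s^*$ and $\eta\ge\eta^*$. This proves the last assertion. □

For Section 5 we also need the dual of the penalty term. Let $\mathcal D$ be the set of sequences $(z_t)_{t\ge0}$ in $[0,2]^N$ such that $z_t\le\mathbf 1+\delta\rho W^Tz_{t+1}$ for all $t$.

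**Lemma 2.2.** *For every $u_0\in[0,1]^N$,*

$$\sum_{t\ge0}\delta^t\mathbf 1^Tu_{t+1}^*=\max_{z\in\mathcal D}\ \rho z_0^TWu_0.$$

**Proof.** For $z\in\mathcal D$, telescoping gives the duality gap

$$\sum_{t\ge0}\delta^t\mathbf 1^Tu_{t+1}^*-\rho z_0^TWu_0=\sum_{t\ge0}\delta^t\Big[z_t^T(u_{t+1}^*-\rho Wu_t^*)+(\mathbf 1+\delta\rho W^Tz_{t+1}-z_t)^Tu_{t+1}^*\Big].$$

Every term on the right is nonnegative.

Let $D_t$ be the diagonal $0/1$ matrix that selects the positive coordinates of $u_{t+1}^*$. For $z'\in[0,2]^N$, the entries of $\mathbf 1+\delta\rho W^Tz'$ lie in $[1/2,3/2]$. Hence

$$(z_t)\mapsto\big(D_t(\mathbf 1+\delta\rho W^Tz_{t+1})\big)$$

maps the set of sequences in $[0,2]^N$ into itself, and it is a contraction for the supremum norm. Its fixed point belongs to $\mathcal D$ and makes every term of the gap vanish. □

## 3. Preliminaries and main results

Let $G=\bigcap_TG_T$ be effectively compact, the $G_T$ being finite unions of rational polytopes listed by an algorithm. We may assume that they decrease. Three facts follow from the definition and from compactness.

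$(E_1)$ The image of $G$ under a rational affine map is effectively compact.

$(E_2)$ A closed rational polyhedron misses $G$ if and only if it misses some $G_T$. The polyhedra that miss $G$ can therefore be enumerated.

$(E_3)$ Removing a recursively enumerable family of open rational polyhedra from a rational polytope leaves an effectively compact set.

A bounded function $v$ on $X$ is *upper semicomputable* if $\{(x,r)\mid x\in X,\ r_0\le r\le v(x)\}$ is effectively compact for some rational $r_0\le\inf v$.

We begin with the necessary conditions.

**Lemma 3.1.** *Assume $(H_1)$ and $(H_2)$. Then $\mathcal M(x)$ is nonempty and convex for every $x\in X$, and*

$$\mathcal G=\{(x,y_0,F(x,y))\mid x\in X,\ y\in\mathcal M(x)\}$$

*is compact. If the problem is rational, then $\mathcal G$ is effectively compact, uniformly in the data.*

**Proof.** Let $Y^T(x)$ be the set of feasible finite sequences $(y_0,\dots,y_T)$. By $(H_1)$, each extends to an element of $Y(x)$. Let $f_T$ and $F_T$ be the objectives truncated at time $T$, and let $\varphi_T(x)$ be the minimum of $f_T$ on $Y^T(x)$. As $Z$ is bounded, there is an integer $K$, computable from rational data, such that

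$$|f-f_T|\le\varepsilon_T,\qquad |F-F_T|\le\varepsilon_T,\qquad |\varphi-\varphi_T|\le\varepsilon_T,\qquad\text{where }\varepsilon_T=K\delta^{T+1}.$$

By linear programming duality, $\varphi_T$ is the maximum on $X$ of finitely many affine functions. Hence $\varphi$ is continuous.

In the product topology of $Z^{\mathbb N}$, the set $Y(x)$ is nonempty, convex and compact, and $f$ and $F$ are continuous. So $\mathcal M(x)$ is nonempty and convex. The set $\{(x,y)\mid x\in X,\ y\in Y(x),\ f(y)\le\varphi(x)\}$ is compact, and $\mathcal G$ is a continuous image of it.

Now let the data be rational. Let $\mathcal G_T$ be the set of $(x,y_0,r)$, with $x\in X$, for which some $(y_0,\dots,y_T)\in Y^T(x)$ satisfies

$$f_T\le\varphi_T(x)+2\varepsilon_T,\qquad |r-F_T|\le\varepsilon_T.$$

The affine pieces of $\varphi_T$ can be computed. Thus $\mathcal G_T$ is a computable finite union of rational polytopes, and it contains $\mathcal G$.

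Conversely, let $(x,y_0,r)$ lie in every $\mathcal G_T$. For each $T$ there is $y^{(T)}\in Y(x)$, starting at $y_0$, with

$$f(y^{(T)})\le\varphi(x)+4\varepsilon_T,\qquad |r-F(x,y^{(T)})|\le2\varepsilon_T.$$

A cluster point of these sequences shows that $(x,y_0,r)\in\mathcal G$. □

We next describe Kakutani maps by inequalities. A *test* is a pair $\tau=(\mu,\ell)$ of affine maps $\mu:\mathbb R^m\to\mathbb R$ and $\ell:\mathbb R^n\to\mathbb R^n$ with integer coefficients. We write $\tau(x,a)=(\mu(a),\ell(x))\in\mathbb R^{n+1}$. The point $(x,a)$ *passes* the test if

$$\mu(a)\le\|\ell(x)\|_\infty,$$

and *fails* it otherwise. The test is *valid* for $\Gamma$ if every point of the graph $\operatorname{gph}\Gamma$ passes it. It is *strictly valid* if the inequality is strict on the graph. We allow $n=0$; then $X$ is a point and $\|\ell(x)\|_\infty=0$.

**Lemma 3.2.** *Let $X\subset[0,1]^n$ be a nonempty polytope, and let $\Gamma:X\rightrightarrows[0,1]^m$ be a Kakutani map.*

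(1) *Every point of $X\times[0,1]^m$ outside $\operatorname{gph}\Gamma$ fails some strictly valid test.*

(2) *Suppose that $\operatorname{gph}\Gamma$ is effectively compact. Then there is a computable sequence of valid tests $\tau_0=0,\tau_1,\tau_2,\dots$ that contains every strictly valid test, and in which consecutive tests differ by $\pm1$ in exactly one coefficient.*

**Proof.** (1) Let $a\notin\Gamma(x)$. Choose a rational affine function $\mu$ with $\mu(a)>0$ and $\mu<0$ on $\Gamma(x)$. The graph is compact, so there is $r>0$ such that $\mu(a')<0$ whenever $(x',a')\in\operatorname{gph}\Gamma$ and $\|x'-x\|_\infty<2r$.

Choose an integer $\lambda$ with $\lambda r>\max_{[0,1]^m}\mu$. Then choose a rational $\hat x$ with

$$\|\hat x-x\|_\infty<\min\{r,\mu(a)/\lambda\},$$

and put $\ell(x')=\lambda(x'-\hat x)$. We have $\|\ell(x)\|_\infty<\mu(a)$.

Let $(x',a')\in\operatorname{gph}\Gamma$. If $\|x'-x\|_\infty<2r$, then $\mu(a')<0\le\|\ell(x')\|_\infty$. Otherwise $\|\ell(x')\|_\infty\ge\lambda r>\mu(a')$. It remains to multiply $(\mu,\ell)$ by a common denominator.

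(2) A test is strictly valid exactly when the polyhedron $\{\mu(a)\ge\|\ell(x)\|_\infty\}$ misses the graph. By $(E_2)$, the strictly valid tests can be enumerated. There are infinitely many, since any negative constant $\mu$ gives one.

For each of them in turn, say with $\mu(a)=\alpha^Ta+\alpha_0$, we walk from the zero test by unit steps, in three phases.

- Lower the constant term of $\mu$ from $0$ to $-\|\alpha\|_1-|\alpha_0|$.
- Move the other coefficients of $\mu$, and those of $\ell$, monotonically to their final values.
- Raise the constant term of $\mu$ to $\alpha_0$.

In the first two phases the current $\mu$ is nonpositive on $[0,1]^m$. In the third, $\ell$ has its final value and the current $\mu$ is at most the final one. So all the tests met are valid. We then return to zero along the same walk and go on to the next test. □

The following lemma generates such a sequence by (2.1). Its first property ensures that the penalty will not influence the follower's choice.

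**Lemma 3.3.** *Let $\tau_0=0,\tau_1,\dots$ be a computable sequence of tests in which consecutive tests differ by $\pm1$ in exactly one coefficient. There are rational matrices $W,C$, a rational affine map $u_0:[0,1]^{n+m}\to[0,1]^N$, and a surjection $\nu:\mathbb N\to\mathbb N$ such that the recurrence (2.1), started at $u_0(w)$ with $w=(x,a)$, satisfies:*

(1) *$\mathbf 1^T\bar u_t$ does not depend on $w$;*

(2) *$\bar s_t=\tau_{\nu(t)}(w)$ for all $t$.*

**Proof.** A counter machine has finitely many counters $k_1,\dots,k_L\in\mathbb N$ and finitely many instructions, of two kinds:

- "increase $k_r$ and go to $j$";
- "if $k_r=0$ go to $j$; otherwise decrease $k_r$ and go to $j'$".

Such machines compute all computable functions [17]. The differences $\tau_{j+1}-\tau_j$ form a computable sequence in a finite set. So there is a machine that runs forever from zero counters and outputs this sequence. By this we mean that some increase instructions carry a label from the finite set, and that the labels, in order of execution, are $\tau_1-\tau_0,\ \tau_2-\tau_1,\dots$.

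*Coordinates for the machine.* Give each instruction $i$ a block $u^i=(\chi^i,\beta^i_1,\dots,\beta^i_L)$. Give each branching instruction two further blocks $\hat u^i$ and $\check u^i$ of the same size. The configuration with instruction $i$ and counters $k_1,\dots,k_L$ is coded by

$$u^i=(1,2^{-k_1},\dots,2^{-k_L}),$$

with all other blocks zero.

For a branching instruction $i$ on counter $r$, the updates are

$$\hat u^i\leftarrow(u^i)_+,\qquad \check u^i\leftarrow\big(u^i+2(\beta^i_r-\chi^i)\mathbf 1\big)_+ .$$

Suppose that $i$ is the current instruction. If $k_r=0$, the second update copies $u^i$. If $k_r\ge1$, then $2(\beta_r^i-\chi^i)\le-1$, and it gives zero. If $u^i=0$, both updates give zero.

Let $H_r$ halve the coordinate $\beta_r$ of a block. Update $u^j$ to the positive part of the sum of the following terms:

- $H_ru^i$, for each instruction $i$ that increases a counter $r$ and goes to $j$;
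- $\check u^i$, for each branching instruction $i$ whose zero branch goes to $j$;
- $H_r^{-1}(\hat u^i-\check u^i)$, for each branching instruction $i$ on a counter $r$ whose other branch goes to $j$.

All updates are simultaneous. The code of a configuration becomes the code of the next one, in one period for an increase and in two periods for a branching. All $\chi^i$ vanish in the intermediate period. Thus $\chi^i\in\{0,1\}$ at all times, at most one $\chi^i$ equals $1$, and $\chi^i=1$ exactly when instruction $i$ is started.

*Coordinates for the data.* Add a coordinate $o$, a block $\omega\in\mathbb R^{2(n+m)}$, and a block $g^i\in\mathbb R^{2(n+m)}$ for each labelled instruction $i$. Their initial values are $o=1$, $\omega=(w,\mathbf 1-w)$ and $g^i=0$. Their updates are

$$o\leftarrow o_+,\qquad \omega\leftarrow\omega_+,\qquad g^i\leftarrow\big(\omega+(\chi^i-o)\mathbf 1\big)_+ .$$

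The last expression equals $\chi^i\omega$, because $0\le\omega\le\mathbf 1$.

Every update is the positive part of a linear function of the previous coordinates. This defines $W$. The initial configuration and the above initial values define $u_0(w)$. The machine coordinates do not depend on $w$, and $\mathbf 1^T\omega=n+m$. This proves (1).

Since $1=w_1+(1-w_1)$, the label of instruction $i$, evaluated at $w$, can be written as $E_i\omega$ with an integer matrix $E_i$. Define $Cu=\sum_iE_ig^i$. If a labelled instruction is started at time $t$, then $\bar s_{t+2}-\bar s_{t+1}$ is its label evaluated at $w$. All other increments of $\bar s$ are zero. So (2) holds, with $\nu(t)$ the number of labelled instructions started at times at most $t-2$. □

We can now prove the main result.

**Theorem 3.1.** *Let $X$ be a nonempty rational polytope and let $\delta\in(0,1)$ be rational. A map $\Gamma:X\rightrightarrows\mathbb R^m$ is the reaction map of some rational problem $(S)$ satisfying $(H_1)$ if and only if it is a Kakutani map with effectively compact graph. The problem can be chosen so that the first $m$ coordinates are constant along every path.*

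**Proof.** Necessity follows from Lemma 3.1 and $(E_1)$.

For sufficiency, rational affine changes of $x$ and of the first $m$ coordinates let us assume that $X\subset[0,1]^n$ and $\Gamma(x)\subset[0,1]^m$. Take the tests $\tau_j=(\mu_j,\ell_j)$ of Lemma 3.2(2), the data $W,C,u_0,\nu$ of Lemma 3.3, and the corresponding polytope $R_0$ of Section 2.

The follower's state is $y=(a,u,s,\eta)$. Let $R$ consist of the pairs with $a'=a\in[0,1]^m$ whose remaining coordinates form a pair of $R_0$. Put

$$Y_0(x)=\{(a,u_0(x,a),0,0)\mid a\in[0,1]^m\},\qquad d_2^Ty=\mathbf 1^Tu+\eta .$$

These data are rational and satisfy $(H_1)$.

For fixed $(x,a)$, Lemma 2.1 shows that the follower's least cost $\Phi(x,a)$ is attained and is given by (2.4). By Lemma 3.3(1), the number $\kappa=\sum_t(\delta\rho)^t\mathbf 1^T\bar u_t$ does not depend on $(x,a)$. Moreover,

$$h(\tau_j(x,a))=\|\ell_j(x)\|_\infty+\big(\mu_j(a)-\|\ell_j(x)\|_\infty\big)_+ .$$

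By Lemma 3.3(2), it follows that

$$\Phi(x,a)=\kappa+\sum_{t\ge0}(\delta\rho)^t\|\ell_{\nu(t)}(x)\|_\infty+\sum_{t\ge0}(\delta\rho)^t\big(\mu_{\nu(t)}(a)-\|\ell_{\nu(t)}(x)\|_\infty\big)_+ .$$

Both series converge, since the coefficients of $\tau_{\nu(t)}$ are $O(t)$. Only the last one depends on $a$. It is nonnegative, and it vanishes exactly when $(x,a)$ passes every $\tau_j$. By Lemma 3.2, this happens exactly when $a\in\Gamma(x)$. As $\Gamma(x)$ is nonempty, it is the set of minimizers of $\Phi(x,\cdot)$. □

To pass to arbitrary Kakutani maps, we use a family of open rational intervals $I_\sigma$, indexed by the finite sequences $\sigma$ of natural numbers. Put $I_\emptyset=(1/2,1)$. If $I_\sigma=(\alpha,\alpha+l)$, let $I_{\sigma j}$ be the open middle third of $(\alpha+2^{-j-1}l,\ \alpha+2^{-j}l)$.

The intervals $I_{\sigma j}$, $j\in\mathbb N$, are disjoint, and their closures lie in $I_\sigma$. Hence the sequences $\sigma$ whose intervals contain a given point form a chain under extension. Also, the intervals along any infinite sequence have exactly one common point.

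**Theorem 3.2.** *Let $X$ and $\delta$ be as in Theorem 3.1, and let $m\ge1$. There are a rational problem $(S)$ and a rational vector $b'$ with the following properties, where $(S^\theta)$ denotes $(S)$ with $b$ replaced by $b+\theta b'$.*

(1) *For every $\theta\in[0,1]$, the problem $(S^\theta)$ satisfies $(H_1)$, and its first $m$ coordinates are constant along every path.*

(2) *Every Kakutani map $\Gamma:X\rightrightarrows[0,1]^m$ is the reaction map of $(S^\theta)$ for some $\theta\in[0,1]$.*

(3) *The parameter $\theta$ can be chosen rational if and only if $\operatorname{gph}\Gamma$ is effectively compact.*

*Consequently, the reaction maps of problems with real data satisfying $(H_1)$ are exactly the Kakutani maps on $X$.*

**Proof.** We may assume that $X\subset[0,1]^n$. Number all tests effectively, so that a finite sequence $\sigma$ is also a finite list of tests. Call $\sigma$ *consistent* if, for every $x\in X$, some $a\in[0,1]^m$ makes $(x,a)$ pass all the tests of $\sigma$. This is a sentence of linear real arithmetic, so consistency is decidable.

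We attach lists to intervals in two ways.

- Every consistent $\sigma$ is attached to $I_\sigma$.
- A consistent $\sigma$ is attached to $J_e=(2^{-e-2},2^{-e-1})$ if it is an initial segment of the output of the $e$th program, in a standard numbering of programs that print sequences of natural numbers.

These attachments can be enumerated. For each $\theta$, the lists attached to intervals containing $\theta$ form a chain.

Let $\Gamma^*(\theta,x)$ be the set of $a\in[0,1]^m$ such that $(x,a)$ passes all the tests in all these lists. It is a nested intersection of nonempty compact convex sets, or the whole cube if there is no such list. So it is nonempty and convex.

The points that fail a given test form an open rational polyhedron. By $(E_3)$, the graph of $\Gamma^*$ over $[0,1]\times X$ is effectively compact. Apply Theorem 3.1 to $\Gamma^*$, with leader variable $(\theta,x)$, and move the term in $\theta$ to the right-hand side. This gives problems $(S^\theta)$ that satisfy (1) and have reaction maps $\Gamma^*(\theta,\cdot)$.

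Given $\Gamma$, list all its valid tests in an infinite sequence. Every initial segment is consistent. Let $\theta$ be the common point of the corresponding intervals $I_\sigma$. By Lemma 3.2(1), $\Gamma^*(\theta,\cdot)=\Gamma$. This proves (2).

If the graph is effectively compact, let the $e$th program print the tests of Lemma 3.2(2). The midpoint of $J_e$ is then a suitable rational $\theta$. The converse in (3) follows from Theorem 3.1. The last assertion follows from (2), after rescaling the values, and from Lemma 3.1. □

**Remark 3.1.** In particular, every continuous map $X\to\mathbb R^m$ is the single-valued reaction map of a stationary discounted linear program. The data can be taken rational for $e^x$ on $[0,1]$, and also for a computable nowhere differentiable function. With a finite horizon, a single-valued reaction map is piecewise affine.

**Theorem 3.3.** *Let $X$ and $\delta$ be as in Theorem 3.1, and let $v:X\to\mathbb R$.*

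(1) *The function $v$ is the marginal function of a problem $(S)$ satisfying $(H_1)$ if and only if it is bounded and upper semicontinuous.*

(2) *It is the marginal function of a rational problem $(S)$ satisfying $(H_1)$ if and only if it is bounded and upper semicomputable.*

**Proof.** By Lemma 3.1, a marginal function is bounded and the supremum defining it is attained. For a rational $r_0\le\inf v$, the set $\{(x,r)\mid x\in X,\ r_0\le r\le v(x)\}$ is a projection of

$$\{(x,y_0,r',r)\mid (x,y_0,r')\in\mathcal G,\ r_0\le r\le r'\}.$$

It is therefore compact, and it is effectively compact for rational data. This proves necessity in both cases.

Conversely, let $v$ be bounded and upper semicontinuous. Then $\Gamma(x)=[r_0,v(x)]$ is a Kakutani map. If $v$ is upper semicomputable, its graph is effectively compact for a suitable rational $r_0$. Realize $\Gamma$ by Theorem 3.2 in the first case and by Theorem 3.1 in the second, with the first coordinate $a$ constant along paths. Take $c=0$ and $d_1^Ty=(1-\delta)a$. Then $F(x,y)=a$, and the marginal function is $\max\Gamma(x)=v(x)$. □

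## 4. The existence problem

A set of integers is $\Sigma^1_1$ if it is defined by one existential quantifier over the reals followed by an arithmetical formula. A $\Sigma^1_1$ set is *complete* if every $\Sigma^1_1$ set reduces to it by a computable many-one reduction. A complete set is not arithmetical, and in particular it is undecidable.

We use Kleene's theorem [18, Chapter 16] in the following form. There is a uniformly computable sequence of trees $\mathcal T_e$ (sets of finite sequences of natural numbers, closed under initial segments) such that $\{e\mid\mathcal T_e\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete.

**Theorem 4.1.** *Among rational problems $(S)$ satisfying $(H_1)$ and $(H_2)$, the set of those that have a solution is $\Sigma^1_1$-complete.*

*Moreover, for each rational $\delta\in(0,1)$ there is one rational problem with $X=[0,1]$ and right-hand side $b+\theta b'$, with $b'$ rational, such that:*

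(1) *for every $\theta\in[0,1]$, it satisfies $(H_1)$ and its optimal value is $0$;*

(2) *the set of rational $\theta\in[0,1]$ for which it has a solution is $\Sigma^1_1$-complete.*

**Proof.** *Membership.* The function $v$ is upper semicontinuous, and the rational points are dense in $X$. So $\inf v$ is also the infimum over the rational points of $X$. Hence $(S)$ has a solution if and only if

$$\exists x\in X\ \ \forall x'\in X\cap\mathbb Q^n\ \ \forall r\in\mathbb Q:\qquad v(x')<r\ \Rightarrow\ v(x)<r.$$

By compactness, $v(x)<r$ holds exactly when, for some $T$, the set $\mathcal G_0\cap\dots\cap\mathcal G_T$ from the proof of Lemma 3.1 contains no point $(x,y_0,r')$ with $r'\ge r$. This condition is arithmetical in $x$, $r$ and the data. The displayed formula is therefore $\Sigma^1_1$.

*Hardness.* For $j\ge1$, define the open set

$$U_j=\big(\mathbb R\times(0,2^{-j-1})\big)\ \cup\ \bigcup\{J_e\times I_\sigma\mid e\in\mathbb N,\ \sigma\in\mathcal T_e,\ \sigma\text{ of length }j\}.$$

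For $(\theta,x)\in[0,1]^2$, put

$$v(\theta,x)=\inf\big(\{1\}\cup\{2^{-j}\mid(\theta,x)\in U_j\}\big).$$

The set $\{(\theta,x,r)\in[0,1]^3\mid r\le v(\theta,x)\}$ is obtained from the cube by removing the sets $U_j\times(2^{-j},\infty)$. By $(E_3)$, $v$ is upper semicomputable.

Realize $v$ by Theorem 3.3(2), with leader variable $(\theta,x)$ and $c=0$. Then move the term in $\theta$ to the right-hand side. The resulting problem satisfies $(H_1)$ and has marginal function $v(\theta,\cdot)$. Its optimal value is $0$, because $v(\theta,x)\le2^{-j}$ for $0<x<2^{-j-1}$.

Let $\theta_e$ be the midpoint of $J_e$. We have $v(\theta_e,x)=0$ exactly when $(\theta_e,x)$ lies in infinitely many $U_j$. No $x$ lies in infinitely many intervals $(0,2^{-j-1})$. So the condition means that $x\in I_\sigma$ for arbitrarily long $\sigma\in\mathcal T_e$. Such sequences form a chain, and hence determine an infinite branch of $\mathcal T_e$. Conversely, an infinite branch provides such an $x$.

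Thus the problem with parameter $\theta_e$ has a solution if and only if $\mathcal T_e$ has an infinite branch. □

**Remark 4.1.** Under the same hypotheses, the strong (optimistic) problem always has a solution, since it minimizes the last coordinate over the compact set $\mathcal G$.

**Remark 4.2.** The infinite-horizon form of the penalized objective of [1] is

$$v_k(x)=\max_{y\in Y(x)}\big[F(x,y)-k(f(y)-\varphi(x))\big].$$

It can fail to be exact even when $(S)$ has solutions. For rational data and an integer $k\ge0$, truncation at time $T$ changes $v_k$ by at most $(1+2k)\varepsilon_T$. The truncated function is piecewise affine, with computable rational pieces. So $\inf v_k$ is a computable number.

Now use Theorem 3.3 to make $v$ constant, equal to the noncomputable number $1-\sum_{e\in\mathcal H}2^{-e-1}$, where $\mathcal H$ is the halting set. Every $x$ then solves $(S)$. But $v\le v_k$, and $v_k$ is nonincreasing in $k$, so $\inf v_k>\inf v$ for every $k\ge0$.

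## 5. The sets of feasible initial states

We now drop $(H_1)$. For a polytope $R\subset\mathbb R^p\times\mathbb R^p$, let $V(R)$ be the set of first terms of its infinite paths. In control theory, this is the maximal controlled invariant set of $y_{t+1}=u_t$ under the constraint $(y_t,u_t)\in R$; see [19]. The duality gap lets us replace the penalty by constraints.

**Theorem 5.1.** *A set $K\subset\mathbb R^m$ has the form*

$$K=\{a\in\mathbb R^m\mid(a,0)\in V(R)\},$$

*for some $p\ge m$ and some rational polytope $R\subset\mathbb R^p\times\mathbb R^p$, if and only if $K$ is convex and effectively compact.*

**Proof.** For $T\ge1$, the points $a$ such that $(a,0)$ starts a path of $T$ steps form a computable rational polytope. By compactness, the intersection of these polytopes is the stated section of $V(R)$. This proves necessity.

For sufficiency, the empty set is trivial, and we may assume that $\emptyset\ne K\subset[0,1]^m$. Apply Lemmas 3.2 and 3.3 with $n=0$ and $\Gamma=K$. Take $\delta=1/2$, and let $(u^*,s^*,\eta^*)$ be the path (2.2) started at $u_0(a)$. Then $a\in[0,1]^m$ belongs to $K$ exactly when $\eta_t^*=0$ for all $t$. By Lemma 3.3(1), the number

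$$\kappa'=\sum_{t\ge0}\delta^t\mathbf 1^Tu_{t+1}^*$$

does not depend on $a$. We may therefore evaluate it by Lemma 2.2 at $a=0$:

$$\kappa'=\max_{z\in\mathcal D}\ \rho z_0^TWu_0(0).\tag{5.1}$$

The objective in (5.1) is linear in $z$ and does not involve $a$.

Consider states $\xi=(u,s,\eta,z,\gamma)$ with $(u,s,\eta)\in Z_0$, $\eta=0$, $z\in[0,2]^N$ and $\gamma\in[0,2N]$. Let $R_1$ be the polytope of pairs of such states that satisfy the constraints of $R_0$ and

$$z\le\mathbf 1+\delta\rho W^Tz',\qquad \gamma=\mathbf 1^Tu'+\delta\gamma'.$$

Let $Q$ be the polytope of pairs $(a,\xi)$, with $a\in[0,1]^m$ and $\xi$ such a state, that satisfy

$$u=u_0(a),\qquad s=0,\qquad \gamma\le\rho z^TWu_0(0).$$

We claim that $a\in K$ if and only if $(a,\xi_0)\in Q$ for some $\xi_0\in V(R_1)$.

Let $a\in K$. Take the path (2.2), a maximizer $z$ in (5.1), and $\gamma_t=\sum_{j\ge0}\delta^j\mathbf 1^Tu^*_{t+j+1}$. These form a path of $R_1$ with $(a,\xi_0)\in Q$.

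Conversely, take a path of $R_1$ with $(a,\xi_0)\in Q$. Since $(\gamma_t)$ is bounded, (5.1) gives

$$\sum_{t\ge0}\delta^t\mathbf 1^Tu_{t+1}=\gamma_0\le\rho z_0^TWu_0(0)\le\kappa'.$$

The first inequality in (2.3) now forces $u=u^*$, and hence $s=s^*$. So $\eta_t^*=h(s_t)\le\eta_t=0$ for all $t$, and $a\in K$. The claim follows.

It remains to absorb $Q$ into the transition polytope. Use states $(a,\iota,\xi)$ with one more scalar coordinate $\iota$. Let $R$ be the convex hull of the two rational polytopes

$$P_0=\{((a,0,0),(0,1,\xi))\mid(a,\xi)\in Q\},$$

$$P_1=\{((0,1,\xi),(0,1,\xi'))\mid(\xi,\xi')\in R_1\}.$$

The pairs of $R$ whose first state has $\iota=0$ are exactly those of $P_0$. The pairs whose first state has $\iota=1$ are exactly those of $P_1$. A path from $(a,0,0)$ therefore makes its first step in $P_0$ and all later steps in $P_1$. By the claim, such a path exists exactly when $a\in K$. □

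**Remark 5.1.** By Tarski's decision procedure, every compact semialgebraic set defined over $\mathbb Q$ is effectively compact. Theorem 5.1 therefore gives each convex set of this kind an exact description by finitely many rational linear inequalities, repeated in time. In contrast, some compact convex semialgebraic sets have no finite semidefinite description [20].

**Remark 5.2.** Our constructions use many auxiliary state variables, and we have not tried to reduce their number. The theorems make no assertion about a prescribed small value of $p$, or about generic data.
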